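# A permutation test of constant volatility with the optimal error exponent against one-factor stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the type II error can be when constant volatility is tested from $n$ observations on a fixed time span. The alternative is a fixed one-factor diffusion model for the variance, such as Heston's, with coefficients of linear growth, nondegenerate volatility of volatility, and leverage correlation in $(-1,1)$. Independent Lévy jumps of any activity are allowed. Without microstructure noise, the smallest type II error at level $\alpha$ is $\exp\{-(\Lambda+o(1))n^{1/2}\}$. With i.i.d. Gaussian noise it is $\exp\{-(\Lambda+o(1))n^{1/4}\}$ for a different $\Lambda$, provided an explicit inequality controls the collapse of the variance to zero. Both constants are explicit. In each setting, one permutation test attains the exponent against all these alternatives without knowing the model. Its level is at most $\alpha$ for every $n$ and every Lévy process, and in the noisy version for every i.i.d. noise. The block test of Liu, Liu and Zhang has exponent zero under its window condition, already without leverage, jumps or noise.

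## 1. Introduction

In an arbitrage-free market the logarithmic price of an asset is a semi-martingale, and the first thing to ask about its volatility is whether it moves at all. High-frequency tests of this hypothesis were given by Dette et al. (2006), under microstructure noise by Vetter and Dette (2012), and with jumps and noise by Christensen et al. (2018). Our starting point is Liu, Liu and Zhang (2020), who compare local estimators of volatility with a global one. Their statistic is asymptotically normal under constant volatility and diverges otherwise, and they study its power against a Heston model. Consistency leaves two questions open. How small can the probability of missing a given stochastic volatility model be made? Can it be made that small without knowing the model?

The available optimality theory is minimax. Bibinger et al. (2017) and Bull (2017) obtain optimal or nearly optimal detection rates. Brutsche and Riepl (2026) find the exact supremum-norm constant for deterministic Hölder volatility without jumps or noise, and list random volatility as an open direction. These results concern worst-case alternatives that approach the null as $n$ grows.

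A Heston model does not change with $n$. The classical criterion for a fixed alternative is the error exponent of Stein's lemma (Chernoff, 1956). For i.i.d. data, a single test attains this exponent against all alternatives; see Hoeffding (1965), Zeitouni and Gutman (1991) and Zhu et al. (2021). We are not aware of a published test with this property for latent volatility on a fixed time span.

We construct such a test and compute the exponent. Let the variance be a one-factor diffusion satisfying Assumption 1 below, with initial value $v_0$, diffusion coefficient $\nu$ and leverage correlation $\rho$. Without noise, the best type II error is $\exp\{-(\Lambda+o(1))\sqrt n\}$, where

$$
\Lambda=\frac1{\sqrt{1-\rho^2}}\ \inf_{v>0}\left\{\frac{\nu(v)}{4\sqrt2\,v}+\left|\int_{v_0}^{v}\frac{\sqrt{v/x-1-\log(v/x)}}{\nu(x)}\,dx\right|\right\}.
$$

The first term is the cost of remaining unnoticed near the level $v$. It comes from a local problem of detecting a Gaussian signal in noise, of the type studied by Sung et al. (2006). The second term is the cost of moving to $v$ just after the start of the period. It is a Freidlin–Wentzell action, of the kind known as an Agmon distance (Agmon, 1982; Freidlin and Wentzell, 1984). The two costs have the same order, so the constant volatility that is hardest to distinguish from the model is in general not its initial volatility.

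Independent Lévy jumps change neither the exponent nor the test. We use local empirical characteristic functions, as Jacod and Todorov (2014) do for estimation, and calibrate by permutation, as Bugni et al. (2023) do for event studies. No truncation level or bound on the jump activity is needed.

Microstructure noise changes the speed to $n^{1/4}$. Here we apply the same test to pre-averaged returns (Jacod et al., 2009), with the sine weights of Reiß (2011). We bound its error for every i.i.d. noise of finite variance. For Gaussian noise the bound is optimal under inequality (6) below.

Section 2 presents the test and the theorems, first for continuous prices and then with jumps and noise. Section 3 gives examples and a comparison with the block test. Section 4 concludes. The proofs are in the Appendix.

## 2. Theoretical results

We observe $Z_0,\dots,Z_n$ at the times $i/n$ and write $\Delta_i^nZ=Z_i-Z_{i-1}$. The level $\alpha\in(0,1)$ is fixed, and tests may be randomized. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $F(f)=\int f\,dF$.

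### 2.1. Continuous semi-martingale

Let $Z_i=X_{i/n}$. Under the alternative,

$$
dX_t=b(V_t)\,dt+\sqrt{V_t}\,dW_t,\qquad dV_t=\mu(V_t)\,dt+\nu(V_t)\,dS_t,\qquad X_0=0,\quad V_0=v_0>0. \tag{1}
$$

Here $S$ and $B$ are independent Brownian motions, $W=\rho S+\bar\rho B$, and $\bar\rho=\sqrt{1-\rho^2}$.

**Assumption 1.** We have $|\rho|<1$. The functions $b,\mu,\nu$ are measurable on $[0,\infty)$ and bounded in absolute value by $C(1+x)$. On $(0,\infty)$, $\nu$ is positive and continuously differentiable. The equation for $V$ has a unique nonnegative strong solution from every starting point $x\ge0$.

Let $P$ and $E$ refer to (1), and let $P_v$ and $E_v$ refer to $X=\sqrt v\,W$. The benchmark is

$$
\beta_n^*=\inf\Big\{E(1-\tilde\phi):\ \sup_{v>0}E_v\tilde\phi\le\alpha\Big\}.
$$

The tests $\tilde\phi$ in this infimum may use all the parameters of the alternative. Put

$$
K(v,x)=\frac12\Big(\frac vx-1-\log\frac vx\Big),\qquad I(v)=\frac1{2v^2}, \tag{2}
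$$

and define

$$
\mathcal E(v)=\frac{\nu(v)\sqrt{I(v)}}{4\bar\rho},\qquad
\mathcal A(v)=\frac1{\bar\rho}\left|\int_{v_0}^v\frac{\sqrt{2K(v,x)}}{\nu(x)}\,dx\right|,\qquad
\Lambda=\inf_{v>0}\{\mathcal E(v)+\mathcal A(v)\}. \tag{3}
$$

The function $\mathcal E$ is positive and continuous, and $\mathcal A$ increases as $v$ moves away from $v_0$. Hence $0<\Lambda<\infty$.

We now construct the test. Set $M=\sqrt n$ and $p=d=1$, and call $G_i=\sqrt n\,\Delta_i^nZ\in\mathbb R^d$ the $i$th *cell*. A cell occupies $p$ sampling intervals. These choices will change in Section 2.3.

For an integer $m\ge1$ let $k=\lceil mn/(pM)\rceil$ and $L=\lfloor n/(kp)\rfloor$. Divide the first $kL$ cells into $L$ *windows* of $k$ consecutive cells. Let

$$
\psi(y)=\big(\cos(y_r/m),\ \sin(y_r/m)\big)_{r\le d},\qquad
\mathcal W=\{\sqrt2\cos(\pi l\,\cdot),\ \sqrt2\sin(\pi l\,\cdot):1\le l\le m^2\}.
$$

With $\bar w_k=k^{-1}\sum_{i\le k}w(i/k)$, summarize window $j$ by the vector

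$$
U_j=\Big(\frac1{\sqrt k}\sum_{i=1}^k\{w(i/k)-\bar w_k\}\,\psi(G_{(j-1)k+i})\Big)_{w\in\mathcal W}.
$$

Let $\hat F$ be the empirical law of the $kL$ cells and $\hat H$ that of $U_1,\dots,U_L$. Let $H^*$ be the average of $\hat H$ over all permutations of the cells. For a finite signed measure $F$ on a Euclidean space, let $\|F\|$ be the mean of $|F(\chi_u)|$, where $\chi_u(y)=e^{-|y-u|^2}$ and $u$ is standard Gaussian. Define

$$
T_{n,m}=\|\hat H-H^*\|+\max_{0\le a<a'\le\min(a+k,\,kL)}\Big\|\frac1k\sum_{i=a+1}^{a'}(\delta_{G_i}-\hat F)\Big\|. \tag{4}
$$

Let $\hat p_{n,m}$ be the proportion of permutations of the cells that give a value of (4) at least as large as the observed one. Set $\hat p_{n,m}=1$ if $L=0$. The test is

$$
\phi_n=1\{\hat p_{n,m}\le\alpha2^{-m}\text{ for some }m\le\log n\}.
$$

**Theorem 1.** *Let Assumption 1 hold.*

1. *When the price is a Brownian motion with any constant drift and variance, $\phi_n$ rejects with probability at most $\alpha$, for every $n$.*
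2. *If $v>0$ and $\tilde\phi_n$ are any tests with $E_v\tilde\phi_n\le\alpha$, then*
$$\liminf_{n\to\infty} n^{-1/2}\log E(1-\tilde\phi_n)\ge-\mathcal E(v)-\mathcal A(v).$$
3. *We have*
$$\lim_{n\to\infty} n^{-1/2}\log P(\phi_n=0)=\lim_{n\to\infty} n^{-1/2}\log\beta_n^*=-\Lambda.$$

The speed has a simple explanation. Confining $V$ to a band of width $\epsilon$ has probability about $\exp(-c/\epsilon^2)$. The returns then conceal fluctuations of that width with probability about $\exp(-cn\epsilon^2)$. The product is largest when $\epsilon$ is of order $n^{-1/4}$, and the resulting constant is $\mathcal E(v)$.

The null does not specify the level of the volatility. So $V$ may first move, within a time of order $n^{-1/2}$, to a level where it is easier to conceal. This move costs $\mathcal A(v)$. The two terms of (4) are designed to enforce these two costs.

### 2.2. Jumps of arbitrary activity

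Now let $Z_i=X_{i/n}+J_{i/n}$.

**Assumption 2.** $J$ is a Lévy process without Brownian component, independent of $(S,B)$. Its Lévy measure is arbitrary.

The same $J$ is added under $P$ and under $P_v$, and the tests defining $\beta_n^*$ may know its law. The test $\phi_n$ is unchanged.

**Theorem 2.** *When the observed price is any Lévy process, $\phi_n$ rejects with probability at most $\alpha$, for every $n$. Under Assumptions 1 and 2, parts 2 and 3 of Theorem 1 hold with the same constants.*

**Remark 1.** By the proof of Lemma 1, the exponent of $\phi_n$ is unchanged if $\alpha$ is replaced by $1/\log n$. Its rejection probability then tends to zero under every fixed law that is absolutely continuous with respect to the law of a Lévy process. This covers constant positive volatility with a bounded adapted drift.

### 2.3. Market microstructure noise

Finally, let $Z_i=X_{i/n}+J_{i/n}+\varepsilon_i$, with the same noise law under $P$ and $P_v$.

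**Assumption 3.** The $\varepsilon_i$ are i.i.d., independent of $(S,B,J)$, with mean zero and variance $\eta^2\in(0,\infty)$.

In the construction of $\phi_n$, take $M=n^{1/4}$, $p=\lceil m\sqrt n\rceil$ and $d=m^2$, and use the cells

$$
G_{i,r}=\sqrt{\frac{2n}p}\ \sum_{l=1}^{p-1}\sin\Big(\frac{\pi rl}p\Big)\Delta^n_{(i-1)p+l}Z,\qquad r=1,\dots,d.
$$

Different cells use disjoint sets of observations, and $\eta$ is not needed. Define $\mathcal E$, $\mathcal A$ and $\Lambda$ by (3), with (2) replaced by

$$
K(v,x)=\frac{(\sqrt v-\sqrt x)^2}{4\eta\sqrt x},\qquad I(v)=\frac1{8\eta v^{3/2}}. \tag{5}
$$

This $I$ is the Fisher information of Gloter and Jacod (2001). The formula for $\mathcal A(v)$ also makes sense at $v=0$, where it may now be finite.

**Theorem 3.** *Let Assumptions 1–3 hold.*

1. *When the data are any Lévy process plus independent i.i.d. noise of any law, $\phi_n$ rejects with probability at most $\alpha$, for every $n$.*
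2. *We have $\limsup_n n^{-1/4}\log P(\phi_n=0)\le-\min\{\Lambda,\mathcal A(0)\}$.*
3. *Suppose the noise is Gaussian. Then part 2 of Theorem 1 holds with $n^{-1/4}$ in place of $n^{-1/2}$. If moreover*
$$\Lambda\le\mathcal A(0), \tag{6}$$
*then*
$$\lim_{n\to\infty} n^{-1/4}\log P(\phi_n=0)=\lim_{n\to\infty} n^{-1/4}\log\beta_n^*=-\Lambda.$$

Condition (6) says that the variance gains nothing by collapsing to zero beneath the noise. It holds whenever $\nu(x)=o(x^{3/4})$ as $x\to0$, because then $\mathcal E(v)\to0$ as $v\to0$, while $\mathcal A(v)\le\mathcal A(0)$ for $v<v_0$.

**Remark 2.** Condition (6) is not needed on paths with volatility bounded away from zero. Fix $0<\underline v<v_0$ and measure the error of a test $\tilde\phi$ by $E[(1-\tilde\phi)1\{\inf_{t\le1}V_t>\underline v\}]$. Under Gaussian noise, the optimal exponent is then $\inf_{v\ge\underline v}\{\mathcal E(v)+\mathcal A(v)\}$, and $\phi_n$ attains it.

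## 3. Examples and comparison

### 3.1. Two standard models

Let $\nu(x)=\gamma x$, as in the Hull–White model and the GARCH diffusion. Without noise, $\mathcal E$ is constant and $\Lambda=\gamma/(4\sqrt2\,\bar\rho)$. With noise, (6) holds, and the substitution $t=(v/v_0)^{1/4}$ gives

$$
\Lambda=\frac{v_0^{1/4}}{\bar\rho\sqrt{2\eta}}\inf_{t>0}\Big\{\frac{\gamma t}8+\frac{4(1-t)^2}\gamma\Big\}
=\frac{v_0^{1/4}}{\bar\rho\sqrt{2\eta}}\times
\begin{cases}\gamma/8-\gamma^3/1024,&\gamma\le8,\\ 4/\gamma,&\gamma\ge8.\end{cases}
$$

Under noise, the exponent therefore eventually decreases as the volatility of volatility grows.

In the Heston model, $\nu(x)=\gamma\sqrt x$. In both settings $\mathcal E'(v_0)<0$, whereas $\mathcal A(v)=O((v-v_0)^2)$. Hence $\Lambda<\mathcal E(v_0)$, and an analysis local to $v_0$ gives the wrong exponent. With noise,

$$
\mathcal E(v)+\mathcal A(v)=\frac1{\bar\rho\sqrt{2\eta}}\Big\{\frac\gamma{8v^{1/4}}+\frac4{3\gamma}\big(2v^{3/4}-3v^{1/2}v_0^{1/4}+v_0^{3/4}\big)\Big\}.
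$$

Comparing $\mathcal E(v_0)$ with $\mathcal A(0)$ shows that (6) holds when $\gamma^2\le32v_0/3$. The Feller condition is not required. The design $\gamma=5$, $v_0=1$ of Liu et al. (2020) is covered by Theorems 1 and 2. With noise it falls outside this range, and we obtain only the two bounds of Theorem 3 and the exact statement of Remark 2.

### 3.2. The block test

Let $\hat\sigma_j^2$ be $n/k_n$ times the sum of squared returns in the $j$th block of $k_n$ returns, and let $\widehat{IV}$ be the sum of all squared returns. Liu et al. (2020) assume $k_n\to\infty$ and $k_n^2/n\to0$. They reject when

$$
\mathcal T^n=\sqrt{\frac{k_n}{2n}}\sum_{j=1}^{\lfloor n/k_n\rfloor}\Big\{\frac{k_n}2\Big(\frac{\hat\sigma_j^2}{\widehat{IV}}-1\Big)^2-1\Big\}
$$

exceeds the normal quantile $z_{1-\alpha}$.

**Proposition 1.** *In the setting of Theorem 1, let $b=0$ and $\rho=0$. If $k_n\to\infty$ and $k_n^2/n\to0$, then $n^{-1/2}\log P(\mathcal T^n\le z_{1-\alpha})\to0$.*

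## 4. Conclusion

For the one-factor models of Assumption 1, with independent Lévy jumps, we have found the optimal error exponent for testing constant volatility. We have also found it under Gaussian noise, subject to (6). A permutation test attains it, so on this scale neither ignorance of the model nor finite-sample validity costs any power.

These are first-order asymptotic results, and we make no claim about power at a given sample size. The exact exponent remains open when (6) fails or the noise is not Gaussian. Multi-factor, rough and multi-asset models are not covered.

## Appendix

Setting (I) is that of Theorems 1 and 2, with $\eta=0$. Setting (II) is that of Theorem 3. Constants $c,C$ may change from line to line. A sequence of events is *negligible* if $M^{-1}$ times the logarithm of its probability tends to $-\infty$.

Let $k_0(t)=(t-1-\log t)/2$, and let

$$
\kappa_\varrho(\lambda)=\frac12\Big\{\log\big(1+(1-\varrho^2)\lambda\big)+\frac{1+\varrho^2\lambda}{1+(1-\varrho^2)\lambda}-1\Big\}.
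$$

This is $\mathrm{KL}(N(0,\mathrm{Id}_2)\,\|\,N(0,\mathsf C))$, where $\mathsf C$ has diagonal $(1+\lambda,1)$ and off-diagonal entry $\pm\varrho\sqrt\lambda$. We have $\mathsf C\ge(1-|\varrho|)\mathrm{Id}_2$ and $0\le\kappa_\rho(\lambda)\le C\log(1+\lambda)$.

The identity $\int_0^\infty\log(1+c^2/u^2)\,du=\pi c$ and its derivatives in $c$ give

$$
\int_0^\infty\kappa_\rho\Big(\frac{a^2}{\pi^2u^2}\Big)du=\frac a{4\bar\rho}, \tag{7}
$$

and, in setting (II),

$$
K(v,x)=\int_0^\infty k_0\Big(\frac{v+\pi^2\eta^2u^2}{x+\pi^2\eta^2u^2}\Big)du,\qquad
I(v)=\int_0^\infty\frac{du}{2(v+\pi^2\eta^2u^2)^2}. \tag{8}
$$

### A.1. The error of the permutation test

Fix $m$ until Lemma 4. We use the following notation.

- In setting (I): $R=1$, $e_1\equiv1$ and $\omega_1=0$.
- In setting (II): $R=m$, $e_r(t)=\sqrt2\sin(\pi rt)$ and $\omega_r=(\pi\eta r/m)^2$.

In both settings let $\bar e_r=\int_0^1e_r$. A cell lasts $\Delta=p/n\sim R/M^2$, and $k\sim mM/R$, $L\sim M/m$. Put $\zeta_i=(S_{i\Delta}-S_{(i-1)\Delta})/\sqrt\Delta$.

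Let $\mathcal F_i$ be generated by $S,B,J$ up to time $i\Delta$ and by the $\varepsilon_l$ with $l<ip$. Let $P^x$ denote the alternative started at $V_0=x$. Given $\mathcal F_i$, the later cells and the later $\zeta$'s have their law under $P^{V_{i\Delta}}$.

For $0\le x<\infty$, let $(G,\zeta)$ be centered Gaussian with

$$
G\sim\mathcal N_x:=N\big(0,\operatorname{diag}(x+\omega_r)\big),\qquad \operatorname{Var}\zeta=1,\qquad \operatorname{Cov}(G_r,\zeta)=\rho\sqrt x\,\bar e_r.
$$

We regard laws as measures on the one-point compactification and put $\mathcal N_\infty=\delta_\infty$. Let $\mathcal C$ denote the continuous functions on this compact space. The distance $\|\cdot\|$ is weakly continuous and separates probability measures, so by compactness it metrizes weak convergence. The map $x\mapsto\mathcal N_x$ is continuous and injective on $[0,\infty]$.

For $0<x<\infty$, let $(\Psi,\Sigma)$ be a Brownian motion with the covariance of $(\psi(G),\zeta)$. Put $\dot\psi(x)=\partial_x\mathcal N_x(\psi)$ and $w^\circ=w-\int_0^1w$. For $\iota\in\{0,1\}$, let $H_x^\iota$ be the law of

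$$
\Big(\int_0^1w^\circ\,d\Psi+\iota\,\frac{m\nu(x)}{\sqrt R}\,\dot\psi(x)\int_0^1w^\circ(t)\Sigma_t\,dt\Big)_{w\in\mathcal W}. \tag{9}
$$

**Lemma 1.** *There is a deterministic sequence $\delta_n\to0$ such that $\phi_n=0$ implies $T_{n,m}\le\delta_n$. Along any sequence of data sets with $\hat F\to\mathcal N_v$, $0<v<\infty$, we have $H^*\to H_v^0$.*

**Proof.** Fix the data and let $E^*$ refer to a uniform permutation. The cells of two windows are $2k$ draws without replacement from $kL$ items. Couple them with independent draws by redrawing repeated items. The expected number of redraws is at most $4k/L=O(1)$, and each changes the window vectors by $O(k^{-1/2})$. The second assertion now follows from Lindeberg's theorem.

The functions $\chi_u$ are bounded and Lipschitz uniformly in $u$. The coupling therefore gives $\operatorname{Var}^*\hat H(\chi_u)\le1/L+Ck^{-1/2}$.

The second term of (4) involves at most $k^2L$ partial sums. Evaluated at $\chi_u$, each is sub-Gaussian with variance factor $1/k$, by the inequality of Hoeffding (1963) for sampling without replacement. Their maximum has mean $O(\sqrt{\log n/k})$.

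Integrating over $u$ gives $E^*T_{n,m}\le CM^{-1/4}$. By Markov's inequality, $\hat p_{n,m}>\alpha2^{-m}$ implies $T_{n,m}\le C2^mM^{-1/4}/\alpha$. $\square$

**Lemma 2.** *Let $x_n\to x\in[0,\infty]$. Under $P^{x_n}$:*

1. *If $x<\infty$, then $(G_1,\zeta_1)\to(G,\zeta)$ in law. If $x=\infty$, then $|G_1|\to\infty$ in probability.*
2. *The empirical law $\hat F_1$ of the cells in the first window tends to $\mathcal N_x$ in probability.*
3. *If $0<x<\infty$, the law of $U_1$ tends to $H_x^1$.*

**Proof.** Linear growth gives $E^y\sup_{s\le t}|V_s-y|^2\le C(1+y)^2t$ for $t\le1$. So $V$ tends to $x$ in probability, uniformly over the first window. Let $\Gamma_i$ and $\Theta_i$ be the cells computed from $W$ and from $J+\varepsilon$, respectively.

(1) The characteristic exponent of $J$ is $o(u^2)$ as $|u|\to\infty$. Hence the contribution of $J$ to $\Theta_1$ tends to zero in probability. In setting (II), summation by parts and Lindeberg's theorem show that the contribution of the noise tends in law to $\mathcal N_0$.

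For $x<\infty$, Itô's isometry gives $G_1=\sqrt x\,\Gamma_1+\Theta_1+o_P(1)$, and the claim follows. For $x=\infty$, condition on $(S,J,\varepsilon)$. The first coordinate of $G_1$ is then Gaussian with variance at least $\bar\rho^2\inf_{t\le\Delta}V_t$, which tends to infinity.

(2) Part (1) holds for every sequence tending to $x$. Thus, for $f\in\mathcal C$,

$$\max_{i\le k}\big|E(f(G_i)\mid\mathcal F_{i-1})-\mathcal N_x(f)\big|\to0$$

in probability. The corresponding martingale differences average to $O_P(k^{-1/2})$.

(3) Stop $V$ when it leaves a compact neighborhood of $x$ in $(0,\infty)$. This matters only with probability $o(1)$. Then

$$G_i=V_{(i-1)\Delta}^{1/2}\Gamma_i+\Theta_i+O_{L^1}(\sqrt\Delta),$$

and the remainders contribute $O_P(\sqrt{k\Delta})=o_P(1)$ to $U_1$. Put $\psi_i(y)=\psi(\sqrt y\,\Gamma_i+\Theta_i)$ and expand:

$$
\psi_i(V_{(i-1)\Delta})=\psi_i(x_n)+(V_{(i-1)\Delta}-x_n)\,\psi_i'(x_n)+O_{L^1}(1/M).
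$$

The last term contributes $O_P(\sqrt k/M)=o_P(1)$. In the middle term, $\psi_i'(x_n)$ is independent of $\mathcal F_{i-1}$ and bounded by $C|\Gamma_i|$. Replacing it by its mean, which tends to $\dot\psi(x)$, changes $U_1$ by $O_{L^2}(M^{-1/2})$. Also $V_t-x_n=\nu(x)S_t+o_P(M^{-1/2})$ uniformly over the window, and $k\sqrt\Delta\to m/\sqrt R$.

The common mean of the $\psi_i(x_n)$ cancels because the weights sum to zero. The invariance principle for the i.i.d. array $(\psi_i(x_n),\zeta_i)$ now gives (9) with $\iota=1$. $\square$

For $v\in[0,\infty]$ and $0<x<\infty$, define

$$
K_m(v,x)=\frac{\mathrm{KL}(\mathcal N_v\|\mathcal N_x)}R,\qquad
\theta_m(x)=\operatorname{Var}(\zeta\mid G)=1-\rho^2\sum_{r\le d}\frac{x\bar e_r^2}{x+\omega_r},
$$

$$
\mathcal A_m(v)=\left|\int_{v_0}^v\sqrt{\frac{2K_m(v,x)}{\theta_m(x)}}\,\frac{dx}{\nu(x)}\right|,\qquad
\mathcal E_m(v)=\frac{\mathrm{KL}(H_v^0\|H_v^1)}m,
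$$

with the convention $\mathcal E_m(0)=\mathcal E_m(\infty)=0$.

**Lemma 3.** *We have $\limsup_nM^{-1}\log P(\phi_n=0)\le-\inf_{v\in[0,\infty]}\{\mathcal E_m(v)+\mathcal A_m(v)\}$.*

**Proof.** *Step 1: reduction to one level.* By Lemma 2(2) and compactness, there is $\delta_n'\to0$ such that

$$\sup_xP^x(\|\hat F_1-\mathcal N_x\|>\delta_n')\le\delta_n'.$$

Outside an event of probability $(\delta_n')^L$, which is negligible, some window has its empirical law within $\delta_n'$ of the curve $\{\mathcal N_x\}$. If $\phi_n=0$, every window has its empirical law within $\delta_n$ of $\hat F$. Then $\hat F$ is also within $o(1)$ of the curve.

Cover the curve by $n$ balls of radius $o(1)$. Select the ball that contributes most to the probability, and pass to a subsequence along which its center converges. It suffices to show, for fixed $v\in[0,\infty]$ and any $\delta_n\to0$, that

$$A_n=\{T_{n,m}\le\delta_n,\ \|\hat F-\mathcal N_v\|\le\delta_n\}$$

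satisfies $\limsup M^{-1}\log P(A_n)\le-E_0-A_0$ for all real $E_0<\mathcal E_m(v)$ and $A_0<\mathcal A_m(v)$.

On $A_n$, the second term of (4) controls every run of consecutive cells. Splitting a run of $N$ cells into pieces of length at most $k$ gives, for each $f\in\mathcal C$,

$$
\sum_{i\in\text{run}}f(G_i)=N\,\mathcal N_v(f)+o(N+k), \tag{10}
$$

uniformly over runs and over $A_n$.

*Step 2: windows.* Suppose $0<v<\infty$. The Donsker–Varadhan formula states that $\mathrm{KL}(H\|H')=\sup_f\{H(f)-\log H'(e^f)\}$, over bounded continuous $f$. So there is such a function $f_0$ with $H_v^1(e^{f_0})<1$ and $H_v^0(f_0)>mE_0$. For $v\in\{0,\infty\}$ take $f_0=0$. In either case, Lemma 1 gives on $A_n$

$$
\sum_{j\le L}f_0(U_j)\ge E_0M-o(M). \tag{11}
$$

Let $\mathcal B_j$ be the event that the empirical law of window $j$ is within $2\delta_n$ of $\mathcal N_v$. Then $A_n\subset\bigcap_j\mathcal B_j$. For any neighborhood $O$ of $v$, any $C_1\ge0$, and all large $n$,

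$$
\sup_xE^x\big[1_{\mathcal B_1}\exp\{f_0(U_1)+C_11_{\{x\notin O\}}\}\big]\le1. \tag{12}
$$

To see this, it is enough to consider sequences $x_n\to x\in[0,\infty]$. If $x\ne v$, then $P^{x_n}(\mathcal B_1)\to0$ by Lemma 2(2). If $x=v$, then eventually $x_n\in O$, and we use Lemma 2(3) or $f_0=0$.

If $v=v_0$, iterating (12) and using (11) finishes the proof. Assume from now on that $v\ne v_0$. When $v<v_0$, replace $S$, $\zeta$ and $\zeta_i$ by their negatives below.

*Step 3: cells.* Let $0<x<\infty$ and $0\le\lambda<\sqrt{2RK_m(v,x)/\theta_m(x)}$. We claim that there is $f\in\mathcal C$ with $\mathcal N_v(f)>0$ and

$$
E^y\exp\{f(G_1)+\lambda\zeta_1\}\le1 \tag{13}
$$

for all $y$ near $x$ and all large $n$.

When $K_m(v,x)<\infty$, start with

$$f(G)=\log\frac{d\mathcal N_v}{d\mathcal N_x}(G)-\lambda E(\zeta\mid G)-\frac{\lambda^2\theta_m(x)}2.$$

Then $Ee^{f(G)+\lambda\zeta}=1$. Since $E(\zeta\mid G)$ is linear in $G$, we have $\mathcal N_v(f)=RK_m(v,x)-\lambda^2\theta_m(x)/2>0$. Multiply $f$ by a wide continuous cutoff and subtract a small constant. By dominated convergence, this yields $f\in\mathcal C$ with $\mathcal N_v(f)>0$ and $Ee^{f(G)+\lambda\zeta}<1$.

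When $K_m(v,x)=\infty$, the law $\mathcal N_v$ is a point mass. The same two inequalities then hold for a function $f\le1$ that equals one at this point and is very negative outside a small neighborhood of it. In both cases (13) follows from Lemma 2(1). Uniform integrability holds because $\zeta_1$ is exactly standard normal.

Choose $v'$ strictly between $v_0$ and $v$, and a continuous function $\lambda(x)$ strictly below the bound above, such that $R^{-1/2}|\int_{v_0}^{v'}\lambda/\nu|>A_0$. Apply the claim at each $x$, with a multiplier slightly larger than $\lambda(x)$. By compactness, the segment from $v_0$ to $v'$ splits into closed intervals $\mathcal I_1,\dots,\mathcal I_q$ with pairs $(f_j,\lambda_j)$ such that (13) holds for $y\in\mathcal I_j$, and

$$
\mathcal N_v(f_j)>0,\qquad \frac1{\sqrt R}\sum_{j\le q}\lambda_j\int_{\mathcal I_j}\frac{dx}{\nu(x)}>A_0. \tag{14}
$$

*Step 4: combining the bounds.* Suppose $V$ does not reach $v'$ by time $kL\Delta$. Then every window starts outside a fixed neighborhood of $v$. By (12), this part of $A_n$ has probability at most $\exp\{-(C_1-\sup|f_0|)L\}$ for every $C_1$, so it is negligible. The event that $S$ oscillates by more than $M^{-1/4}$ within some cell is also negligible.

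On the rest of $A_n$, the process $V$ crosses the intervals in order. The $j$th crossing ends at the first visit to the far end of $\mathcal I_j$, and starts at the last preceding visit to its near end. During this crossing, $V$ stays in $\mathcal I_j$. Let $\mathcal R_j$ be the run of cells lying entirely within it, and let $N$ be the total number of cells in these runs.

Let $\Phi(x)=\int_{v_0}^xdy/\nu(y)$. During a crossing, Itô's formula shows that $\pm\Phi(V)$ moves as $S$ plus a bounded drift, where the sign is that of $v-v_0$. Hence

$$\sum_{i\in\mathcal R_j}\zeta_i\ge\frac M{\sqrt R}\int_{\mathcal I_j}\frac{dx}{\nu(x)}-C\sqrt\Delta\,|\mathcal R_j|-o(M).$$

Together with (10) and (14), this gives

$$
\sum_{j\le q}\sum_{i\in\mathcal R_j}\{f_j(G_i)+\lambda_j\zeta_i\}\ge A_0M+cN-o(M). \tag{15}
$$

There are at most $(n+1)^{2q}$ possible collections of runs. For each fixed collection consider

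$$
\Pi=\prod_{j\le q}\prod_{i\in\mathcal R_j}1_{\{V_{(i-1)\Delta}\in\mathcal I_j\}}e^{f_j(G_i)+\lambda_j\zeta_i}\ \times\prod_{l:\ \text{window }l\text{ meets no run}}1_{\mathcal B_l}\,e^{f_0(U_l)}.
$$

Successive conditioning with (12) and (13) gives $E\Pi\le1$. At most $N/k+2q$ windows meet a run. On the event under consideration, (11) and (15) therefore give

$$\log\Pi\ge(E_0+A_0)M+cN-(N/k+2q)\sup|f_0|-o(M)\ge(E_0+A_0)M-o(M).$$

Markov's inequality and a union bound over the collections finish the proof. $\square$

**Lemma 4.** *With $\mathcal A(0)=\infty$ in setting (I),*
$$\liminf_{m\to\infty}\ \inf_{v\in[0,\infty]}\{\mathcal E_m(v)+\mathcal A_m(v)\}\ge\min\{\Lambda,\mathcal A(0)\}.$$

**Proof.** Take near-minimizers $v_m$, and assume $v_m\to v\in[0,\infty]$. We have

$$K_m(v_m,x)=\frac1R\sum_{r\le d}k_0\Big(\frac{v_m+\omega_r}{x+\omega_r}\Big).$$

By (8) and Fatou's lemma, its lower limit is at least $K(v,x)$, with $K(\infty,x)=\infty$. Parseval's identity gives $\theta_m(x)\to\bar\rho^2$. A second use of Fatou's lemma gives $\liminf\mathcal A_m(v_m)\ge\mathcal A(v)$. This settles $v\in\{0,\infty\}$.

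It remains to prove $\liminf\mathcal E_m(v_m)\ge\mathcal E(v)$ for $0<v<\infty$. The coordinates of $\psi(G)$ are mutually uncorrelated. The cosines are uncorrelated with $\zeta$, and $\dot\psi$ vanishes on the sines.

Let $\beta$ be the standardized linear combination of the cosine coordinates of $\Psi$ with the largest coefficient of $\int w^\circ\Sigma$ in (9), and call this coefficient $ma_m$. Let $\beta'$ be the standardized combination of the sine coordinates with the largest correlation $\varrho_m$ with $\Sigma$. Then $\beta$ is independent of $(\beta',\Sigma)$. With $t_r=(v_m+\omega_r)/m^2$, the Gaussian characteristic function gives

$$
a_m^2=\frac{\nu(v_m)^2}R\sum_{r\le d}\frac1{2(v_m+\omega_r)^2}\Big(\frac{t_r/2}{\sinh(t_r/2)}\Big)^2,\qquad
\varrho_m^2=\rho^2\sum_{r\le d}\frac{v_m\bar e_r^2}{v_m+\omega_r}\,\frac{t_r}{\sinh t_r}.
$$

By dominated convergence, $a_m\to a:=\nu(v)\sqrt{I(v)}$ and $\varrho_m^2\to\rho^2$. Also $\varrho_m^2\le\rho^2$.

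Write $\mathsf c_l$ and $\mathsf s_l$ for the cosine and sine in $\mathcal W$, and put

$$
Y_l=\int_0^1\mathsf c_l\,d\beta-\iota\,\frac{ma_m}{\pi l}\int_0^1\mathsf s_l\,d\Sigma,\qquad Y_l'=\int_0^1\mathsf s_l\,d\beta'.
$$

By integration by parts, the vector (9) determines $Y$. It also determines the projection of $Y'$ orthogonal to the single vector $(\int\mathsf s_l)_l$. The pairs $(Y_l,Y_l')$ are independent. The divergence of the law of $(Y,Y')$ at $\iota=0$ from its law at $\iota=1$ is thus $\sum_l\kappa_{\varrho_m}((ma_m/\pi l)^2)$.

Let $e$ be the missing unit direction, and let $\mathsf P$ be the precision matrix of $(Y,Y')$ at $\iota=1$. By the chain rule, discarding this direction reduces the divergence by

$$\frac12\Big\{\frac{|\mathsf Pe|^2}{e^\top\mathsf Pe}-1-\log e^\top\mathsf Pe\Big\}\le\frac{\|\mathsf P\|_{\rm op}}2\le\frac1{2(1-|\rho|)}.$$

Here we used $e^\top\mathsf Pe\ge1$, which holds because the variance in direction $e$ is one. By data processing,

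$$\mathcal E_m(v_m)\ge\frac1m\sum_{l\le m^2}\kappa_{\varrho_m}\Big(\frac{m^2a_m^2}{\pi^2l^2}\Big)-\frac Cm.$$

By Fatou's lemma and (7), the lower limit is at least $a/(4\bar\rho)=\mathcal E(v)$. $\square$

### A.2. The lower bound for all tests

In this part the noise is absent or Gaussian, and the letters $q$ and $L$ are redefined. Fix $v>0$ and tests $\tilde\phi_n$ with $E_v\tilde\phi_n\le\alpha$. The process $J$ and the variable $Z_0$ are independent of everything else and have the same law under both hypotheses. We absorb them into the randomization of the test and set them to zero.

With $\Phi$ as above, put $s_*=\Phi(v)$. Choose compact intervals $\mathcal K'\subset\operatorname{int}\mathcal K$ in $\Phi((0,\infty))$, with $0$ and $s_*$ in the interior of $\mathcal K'$. Choose $g\in C_b^2(\mathbb R)$, bounded below by a positive constant, with $g^2=\Phi^{-1}$ on $\mathcal K$. Then $g(s_*)^2=v$ and $(g^2)'(s_*)=\nu(v)$.

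For $\delta>0$ put $q=\lceil\delta n/M\rceil$, $h=q/n\sim\delta/M$ and $L=\lceil1/h\rceil$. Let $Z'$ and $Z''$ be the observations generated by

$$X_t'=\int_0^tg(S_u)\,dW_u,\qquad X_t''=\int_0^tg(S_{h\lfloor u/h\rfloor})\,dW_u.$$

Write $s_j=S_{jh}$ and $\Omega_n=\{s_j\in\mathcal K'\text{ for all }j<L\}$.

**Lemma 5.** *For every $\epsilon>0$ and all sufficiently small $\delta$,*
$$\liminf_nM^{-1}\log E\big[(1-\tilde\phi_n(Z''))1_{\Omega_n}\big]\ge-\mathcal E(v)-\mathcal A(v)-\epsilon.$$

**Proof.** *Step 1: the joint density.* Enlarge the data by observing up to time $Lh$ and revealing the noise-free price at the times $jh$. Block $j$ then provides its price increment, which we write as $\sqrt{vh}\,\xi_j$, and a noisy Brownian bridge at $q-1$ points. The noise at the block ends is ancillary.

The discrete sine transform diagonalizes the covariance of the bridge. With $\varpi_r=4n\eta^2\sin^2(\pi r/2q)$, the log-likelihood ratio of constant variance $x$ to constant variance $v$ in block $j$ is

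$$
\ell_j(x)=\frac12\sum_{r=0}^{q-1}\Big\{\chi_{j,r}\frac{u_r}{1+u_r}-\log(1+u_r)\Big\},\qquad u_r=\frac{x-v}{v+\varpi_r}.
$$

Under $P_v$ the $\chi_{j,r}$ are independent $\chi_1^2$ variables, and $\chi_{j,0}=\xi_j^2$. Put $i_n=\sum_r\{2(v+\varpi_r)^2\}^{-1}$. Directly in setting (I), and by (8) in setting (II), we have, locally uniformly in $x>0$,

$$
\frac{E_v\ell_j(x)}{\delta M}\to-K(v,x),\qquad \operatorname{Var}_v\ell_j(x)=O(M),\qquad \frac{i_n}{\delta M}\to I(v). \tag{16}
$$

The process $S-\rho W$ is independent of $W$. Write $\varphi_t$ for the $N(0,t)$ density. In the model $X''$, the density of the data and $(s_1,\dots,s_{L-1})$ with respect to $P_v\otimes\mathrm{Lebesgue}$ is therefore

$$
p''=\exp\Big\{\sum_{j=1}^L\ell_j\big(g(s_{j-1})^2\big)\Big\}\prod_{j=1}^{L-1}\varphi_{\bar\rho^2h}\Big(s_j-s_{j-1}-\frac{\rho\sqrt{vh}\,\xi_j}{g(s_{j-1})}\Big).
$$

We construct a law $Q$, with density $p_Q$, whose data marginal is exactly $P_v$.

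*Step 2: the move to $v$.* Let the path $\mathsf x$ run from $0$ to $s_*$ with speed $\bar\rho\{2K(v,g(\mathsf x)^2)+2\epsilon'\}^{1/2}$, and stay there after its arrival time $T$. For small $\epsilon'>0$,

$$
\int_0^T\Big\{\frac{\dot{\mathsf x}^2}{2\bar\rho^2}+K\big(v,g(\mathsf x)^2\big)\Big\}dt\le\mathcal A(v)+\frac\epsilon3. \tag{17}
$$

Put $L_0=\lceil T/\delta\rceil$. Under $Q$, draw $s_j$ for $1\le j\le L_0$ uniformly within $\sqrt h$ of $\mathsf x(j\delta)$, independently of each other and of the data. By (16), these finitely many blocks contribute

$$
-M\sum_{j=1}^{L_0}\Big\{\frac{(\mathsf x(j\delta)-\mathsf x(j\delta-\delta))^2}{2\bar\rho^2\delta}+\delta K\big(v,g(\mathsf x(j\delta-\delta))^2\big)\Big\}+o_Q(M)
$$

to $\log(p''/p_Q)$. As $\delta\to0$, the sum tends to the integral in (17).

*Step 3: staying near $v$.* Write $s_j=s_*+\sqrt h\,y_j$, and define

$$z_j=i_n^{-1/2}\sum_r\frac{\chi_{j,r}-1}{2(v+\varpi_r)},\qquad \tau=\nu(v)\sqrt{hi_n}.$$

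Then $\tau\to\delta a$, where $a=\nu(v)\sqrt{I(v)}$. Under $P_v$ the pairs $(z_j,\xi_j)$ are i.i.d., centered, with identity covariance and with all moments bounded in $n$.

Each summand in braces in $\ell_j$ equals

$$(\chi_{j,r}-1)u_r-u_r^2/2-(\chi_{j,r}-1)u_r^2+O\big((1+\chi_{j,r})|u_r|^3\big).$$

Also $g(s_*+\sqrt h\,y)^2-v=\nu(v)\sqrt h\,y+O(hy^2)$. It follows that, for all $y$,

$$
\Big|\ell_j\big(g(s_*+\sqrt h\,y)^2\big)-\tau yz_j+\tfrac12\tau^2y^2\Big|\le M^{-1/2}\,\Xi_j\,(1+y^4), \tag{18}
$$

where the variables $\Xi_j$ have all moments bounded in $n$, for fixed $\delta$.

Consider the vectors $y=(y_j)$, $\xi=(\xi_j)$ and $z=(z_{j+1})$, indexed by $L_0<j<L$. Their length is $L'\sim M/\delta$. Let $\nabla$ be the first-difference matrix, with ones on the diagonal and minus ones just below it. Under $Q$, given the data, draw $y$ from the density

$$
\frac1{\mathcal L}\prod_j\exp\big(\tau y_jz_{j+1}-\tfrac12\tau^2y_j^2\big)\ \varphi_{\bar\rho^2}\big((\nabla y)_j-\rho\xi_j\big),
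$$

where $\mathcal L$ is the normalizing constant.

This density is Gaussian with precision $\tau^2\mathrm{Id}+\bar\rho^{-2}\nabla^\top\nabla$. Its mean is a linear function of $(z,\xi)$ with bounded operator norm. By Rosenthal's inequality, all moments of the $y_j$ under $Q$ are bounded uniformly in $j$ and $n$. In particular, $Q(\Omega_n)\to1$.

Now use (18) and $\sqrt v/g(s_j)=1+O(\sqrt h|y_j|)$. The factors not counted in Step 2 contribute $\log\mathcal L+O_Q(\sqrt M)$ to $\log(p''/p_Q)$. The junction at $L_0$ contributes only $O_Q(1)$, since $|y_{L_0}|\le1$.

The constant $\mathcal L$ is the ratio, evaluated at $z$, of the densities of

$$N\big(\tau\rho\nabla^{-1}\xi,\ \mathrm{Id}+\tau^2\bar\rho^2(\nabla^\top\nabla)^{-1}\big)\quad\text{and}\quad N(0,\mathrm{Id}).$$

Thus $\log\mathcal L$ is a constant plus a quadratic form in $(z,\xi)$ whose operator norm is at most $C/\bar\rho^2$. Its variance is therefore $O(L')$. The eigenvalues of $\nabla^\top\nabla$ are $\mu_l=4\sin^2\{(2l-1)\pi/(4L'+2)\}$, and

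$$
-\frac{E_v\log\mathcal L}M=\frac1M\sum_{l\le L'}\kappa_\rho\Big(\frac{\tau^2}{\mu_l}\Big)\ \longrightarrow\ \int_0^{1/\delta}\kappa_\rho\Big(\frac{\delta^2a^2}{4\sin^2(\pi\delta u/2)}\Big)du.
$$

By dominated convergence and (7), this integral tends to $\mathcal E(v)$ as $\delta\to0$.

*Step 4: change of measure.* For small $\delta$, we have shown that with $Q$-probability tending to one, $\Omega_n$ occurs and $p''/p_Q\ge e^{-M(\mathcal E(v)+\mathcal A(v)+\epsilon)}$. Since $E_Q\tilde\phi_n=E_v\tilde\phi_n\le\alpha$, the expectation in the lemma is at least

$$(1-\alpha-o(1))\,e^{-M(\mathcal E(v)+\mathcal A(v)+\epsilon)}.\qquad\square$$

**Lemma 6.** *We have $\liminf_nM^{-1}\log E(1-\tilde\phi_n)\ge-\mathcal E(v)-\mathcal A(v)$.*

**Proof.** Put $D_t=g(S_t)-g(S_{h\lfloor t/h\rfloor})$. Conditionally on $S$, the vectors $(\sqrt n\Delta_i^nZ')_i$ and $(\sqrt n\Delta_i^nZ'')_i$ are Gaussian. Their means differ by the vector $\mathsf m$ with entries

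$$\mathsf m_i=\rho\sqrt n\int_{(i-1)/n}^{i/n}D_t\,dS_t.$$

Their covariances $\mathsf C'$ and $\mathsf C''$ differ by a diagonal matrix whose $i$th entry is bounded by $Cn\int_{(i-1)/n}^{i/n}|D_t|\,dt$. Both are at least $c\,\mathsf A^{-1}$, where $\mathsf A=(\mathrm{Id}+n\eta^2\nabla\nabla^\top)^{-1}$ and $\nabla$ is now $n\times n$.

We have $\mathsf A\le\mathrm{Id}$ and $\mathsf A_{ii}\le CM^2/n$. This is immediate in setting (I). In setting (II) it follows from

$$u_i^2\le2|u|\,|\nabla^\top u|\le\frac{u^\top\mathsf A^{-1}u}{\eta\sqrt n}.$$

Hence $\mathsf F=\mathsf C'^{-1/2}(\mathsf C''-\mathsf C')\mathsf C'^{-1/2}$ satisfies

$$
\|\mathsf F\|_{\rm op}\le C\sup_t|D_t|,\qquad \operatorname{tr}\mathsf F^2\le C\operatorname{tr}\{\mathsf A(\mathsf C''-\mathsf C')^2\}\le CM^2\int_0^1D_t^2\,dt. \tag{19}
$$

Let $O_j$ be the supremum of $|S_t-s_{j-1}|$ over block $j$. The variables $O_j^2/h$ are i.i.d. with an exponential moment, and $M^2\int D^2\le C\delta^2\sum_jO_j^2/h$. Fix a small $\epsilon>0$ and define

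$$\mathcal G_0=\Big\{\max_jO_j\le\epsilon,\quad \sup_t|D_t|\le\epsilon,\quad M^2\int_0^1D_t^2\,dt\le\epsilon M\Big\}.$$

Its complement has probability at most $CLe^{-c\epsilon^2M/\delta}+e^{CM/\delta-c\epsilon M/\delta^2}$. For small $\delta$ and large $n$ this is at most $e^{-M/\epsilon}$.

The vector $Y=\mathsf A^{1/2}\mathsf m$ is the terminal value of a continuous martingale. On $\mathcal G_0$, its bracket satisfies $\langle Y\rangle\le\epsilon^2\mathrm{Id}$ and $\operatorname{tr}\langle Y\rangle\le C\epsilon M$. We use the method of mixtures (de la Peña et al., 2004). Integrating $E\exp(u^\top Y-u^\top\langle Y\rangle u/2)\le1$ over $u\sim N(0,\epsilon^{-2}\mathrm{Id})$ gives

$$
E\Big[\det(\mathrm{Id}+\epsilon^{-2}\langle Y\rangle)^{-1/2}\exp\big\{\tfrac12Y^\top(\epsilon^2\mathrm{Id}+\langle Y\rangle)^{-1}Y\big\}\Big]\le1.
$$

On $\mathcal G_0$ the integrand is at least $\exp\{|Y|^2/(4\epsilon^2)-CM/\epsilon\}$. So there is $C_2$, independent of $\epsilon$ and $\delta$, such that $\mathcal G=\mathcal G_0\cap\{|Y|^2\le C_2\epsilon M\}$ satisfies $P(\mathcal G^c)\le2e^{-M/\epsilon}$.

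Fix $r>1$, and let $\mathsf p'$ and $\mathsf p''$ be the two conditional Gaussian densities. For small $\epsilon$, on $\mathcal G$,

$$
\log\int(\mathsf p'')^r(\mathsf p')^{1-r}
=\frac{r(r-1)}2\,\mathsf m^\top\{r\mathsf C'+(1-r)\mathsf C''\}^{-1}\mathsf m-\frac12\log\frac{\det(\mathrm{Id}+(1-r)\mathsf F)}{\det(\mathrm{Id}+\mathsf F)^{1-r}}.
$$

By (19), the right side is at most $C_r(|Y|^2+\operatorname{tr}\mathsf F^2)\le C_r\epsilon M$. Hölder's inequality gives

$$
E\big[(1-\tilde\phi_n(Z''))1_{\Omega_n\cap\mathcal G}\big]\le e^{C_r\epsilon M}\Big(E\big[(1-\tilde\phi_n(Z'))1_{\Omega_n\cap\mathcal G}\big]\Big)^{1-1/r}. \tag{20}
$$

For small $\epsilon$, the path of $S$ on $[0,1]$ stays in $\operatorname{int}\mathcal K$ on $\Omega_n\cap\mathcal G$. Until $\Phi(V)$ leaves $\operatorname{int}\mathcal K$, the pair $(\Phi(V),X)$ satisfies the equations of $(S,X')$ with bounded drifts added to the two Brownian motions. The Girsanov density that removes these drifts has moments of every order. By Hölder's inequality, the expectation on the right of (20) is at most $C_r\{E(1-\tilde\phi_n)\}^{1-1/r}$.

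For small $\epsilon$, $P(\mathcal G^c)$ is of smaller exponential order than the lower bound in Lemma 5. We conclude that

$$\liminf_nM^{-1}\log E(1-\tilde\phi_n)\ge-(1-1/r)^{-2}\{\mathcal E(v)+\mathcal A(v)+\epsilon+C_r\epsilon\}.$$

Let $\epsilon\to0$ and then $r\to\infty$. $\square$

### A.3. Proofs of the main statements

**Proof of Theorems 1–3.** Under each of the stated null hypotheses the cells are i.i.d. Hence $\hat p_{n,m}\le\alpha2^{-m}$ has probability at most $\alpha2^{-m}$. Summing over $m$ proves the assertions about the level. In particular, $\beta_n^*\le P(\phi_n=0)$.

Lemma 3 holds for every $m$. With Lemma 4 it gives

$$\limsup_nM^{-1}\log P(\phi_n=0)\le-\min\{\Lambda,\mathcal A(0)\}.$$

The right side equals $-\Lambda$ in setting (I), and also in setting (II) under (6).

Lemma 6 is the stated lower bound for each $v$. Apply it to tests whose error is within $e^{-n}$ of $\beta_n^*$, and optimize over $v$. This gives $\liminf_nM^{-1}\log\beta_n^*\ge-\Lambda$. $\square$

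**Proof of Remark 2.** For $v>\underline v$, choose $\mathcal K\subset\Phi((\underline v,\infty))$ in Lemma 6. Its proof then bounds the restricted error from below. In Lemma 3, levels $v<\underline v$ make a negligible contribution on $\{\inf V>\underline v\}$, by (12) with $O=[0,\underline v)$. The proof of Lemma 4, restricted to $[\underline v,\infty]$, gives the matching upper bound. $\square$

**Proof of Proposition 1.** Write $k=k_n$ and $L=\lfloor n/k\rfloor$, and fix a large $c_1$. Consider the event

$$\sup_{t\le1}|V_t/v_0-1|\le c_1n^{-1/4}.$$

The transformation $\Phi$, Girsanov's theorem and the Brownian small-ball estimate show that it has probability at least $\exp(-C\sqrt n/c_1^2)$ for large $n$, with $C$ independent of $c_1$. Condition on such a path. The bounds below are uniform over these paths, with constants that may depend on $c_1$.

The variables $y_j=\sqrt{k/2}\,(\hat\sigma_j^2/v_0-1)$ are independent, have bounded moments, and are uniformly asymptotically standard normal. With $r_n=kn^{-1/2}+n^{-1/4}\to0$, they satisfy $Ey_j^2\le1+Cr_n$. Moreover $\operatorname{Cov}(y_j^2,1_{\{|y_j|>1\}})\ge c_0>0$ for large $n$.

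Let $Q$ have density

$$\prod_{j\le L}\Big[1-C_3r_n\big\{1_{\{|y_j|>1\}}-P(|y_j|>1)\big\}\Big]$$

with respect to the conditional law, where $C_3$ is a large constant. Then $E_Qy_j^2\le1-c_0C_3r_n/2$. Since $Lr_n^2\to\infty$, the event

$$\mathcal H=\Big\{L^{-1}\sum_jy_j^2\le1-c_0C_3r_n/4\Big\}$$

has $Q$-probability tending to one. The divergence of $Q$ from the conditional law is at most $LC_3^2r_n^2=O(k+\sqrt n/k)=o(\sqrt n)$. Hence $\mathcal H$ has conditional probability $e^{-o(\sqrt n)}$.

By Bernstein's inequality, both $\widehat{IV}/v_0$ and $L^{-1}\sum_j\hat\sigma_j^2/v_0$ equal $1+O(n^{-1/4})$ outside an event of conditional probability $e^{-c\sqrt n}$. On the rest of $\mathcal H$, if $C_3$ is large enough,

$$
\frac1L\sum_j\frac k2\Big(\frac{\hat\sigma_j^2}{\widehat{IV}}-1\Big)^2\le\Big(1-\frac{c_0C_3r_n}4+Ckn^{-1/2}\Big)(1+Cn^{-1/4})\le1-r_n.
$$

There $\mathcal T^n\le-c\sqrt L\,r_n\to-\infty$, so the test accepts. It follows that

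$$\liminf_n n^{-1/2}\log P(\mathcal T^n\le z_{1-\alpha})\ge-C/c_1^2,$$

where $C$ is the constant of the small-ball bound. Let $c_1\to\infty$. $\square$
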